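\documentclass{elsarticle}
\usepackage{amsmath,amssymb}
\biboptions{authoryear}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}
\title{Extended RC association models:\\ a short proof of uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the extended row-column (RC) association models of Forcina and Kateri, the
interactions of a two-way table depend on a logit type for each variable and
on a scale derived from a divergence measure. The main result about these
interactions is that, together with the marginal logits, they identify the
joint distribution. We give a proof of a few lines which covers all sixteen
pairs of logit types at once. It needs no representation theorem and no
induction over cut points, and it asks only that the scale be strictly
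increasing. The same argument shows that the parameterization is smooth
whenever the scale has a continuous positive derivative. The reconstruction
formulas and their optimality property are recovered afterwards in a single
form.
\end{abstract}
\end{frontmatter}

\section{Introduction}
The RC models of \cite{Goodman79} describe association in a two-way table
through a rank constraint on the local log-odds ratios. \cite{KP94} replaced
the logarithm by a scale derived from a $\phi$-divergence, while \cite{BF02}
kept the logarithm and allowed logits of global and continuation type, paired
as in \cite{Douglas90}. Building also on \cite{Esp17}, \cite{FK19} combined the
two extensions.

Such interactions can serve as parameters only if, with the margins, they
identify the table. On the logarithmic scale this follows from
\citet[Theorem 1]{BCF07}. For a general scale and local logits, \cite{FK19}
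attribute it to \citet[Theorem 5.3.1]{Esp17}. The full result is due to
\citet[Propositions 1--3]{FK19}, and theirs is the only proof of it that we
know. They first obtain reconstruction formulas from a constrained minimization
(their Theorem 1 and Corollary 1), and then distinguish whether two, none or
one of the logit types are local. Each case rests on sign changes among
differences of Lagrange multipliers. Continuation logits require, in addition,
an induction over subtables in which the marginal constraints are adjusted at
each step.

This paper gives a direct proof. The difference of two tables with equal
margins has zero row and column sums. Unless it vanishes, it can be collapsed
to one non-zero table with the same property on which the interactions are
ordinary adjacent contrasts. A single inner product is then both positive and
zero.

The inner product step is the familiar monotonicity argument for the uniqueness
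of a divergence projection. On the logarithmic scale it amounts to showing that
a Kullback--Leibler divergence vanishes, as in \citet[Theorem 1]{Osius09}; for
the related uniqueness of optimal couplings under general divergences see
\cite{TG21}. Our choice of a first non-zero row is the counterpart of the
ordering of cut points in \cite{FK19}. What we add is the observation that this
choice can be made for each variable separately, and before the scale or the
interactions enter the argument. Pairs of logit types then never have to be
distinguished, and only one subtable is examined.

Section 2 fixes the notation and Section 3 contains the whole proof. Smoothness
and the representation theorem are treated in Section 4, and an example on the
scope of the latter is given in the Appendix.

\section{Preliminaries}
Let $\pi$ be an $I_1\times I_2$ probability table, $I_1,I_2\ge2$, with strictly
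positive margins $\pi_1$ and $\pi_2$. For any table $\delta$, we write
$\delta(A\times B)$ for the sum of the entries in the set of rows $A$ and the
set of columns $B$.

\subsection{Generalized logits}
Each variable is assigned one of four logit types. For $\ell=1,2$, the type
attaches two events to every cut point $x=1,\dots,I_\ell-1$:
\begin{center}
\begin{tabular}{lll}
\hline
type & $E_\ell(x,0)$ & $E_\ell(x,1)$\\
\hline
local (L) & $\{x\}$ & $\{x+1\}$\\
global (G) & $\{1,\dots,x\}$ & $\{x+1,\dots,I_\ell\}$\\
continuation (C) & $\{x\}$ & $\{x+1,\dots,I_\ell\}$\\
reverse continuation (R) & $\{1,\dots,x\}$ & $\{x+1\}$\\
\hline
\end{tabular}
\end{center}
The marginal logits are $\log[\pi_\ell(E_\ell(x,1))/\pi_\ell(E_\ell(x,0))]$.
They give, respectively, the ratios of adjacent probabilities, the distribution
function, the hazards and the reverse hazards. In each case $\pi_\ell$ is a
smooth function of its logits.

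\subsection{Scaled interactions}
Let $F$ be a strictly increasing real function on $(0,\infty)$, or on
$[0,\infty)$ if empty cells are allowed. In \cite{FK19}, $F$ is the derivative
of the convex function $\phi$ which defines a divergence, and it is assumed to
be invertible, so this condition holds. Put
\[
f(A,B)=F\left(\frac{\pi(A\times B)}{\pi_1(A)\,\pi_2(B)}\right).
\]
The scaled interactions are
\begin{equation}\label{gamma}
\gamma_{ij}=\sum_{u,v\in\{0,1\}}(-1)^{u+v}f\big(E_1(i,u),E_2(j,v)\big),
\qquad i<I_1,\ j<I_2.
\end{equation}
For $F=\log$ they are the log-odds ratios of the chosen types.

By a \emph{row chain} $(A_a)$ we mean the list $A_a=\{a\}$, $a=1,\dots,I_1$, if
the row logits are local, and otherwise any one of the pairs $A_i=E_1(i,0)$,
$A_{i+1}=E_1(i,1)$. Column chains $(B_b)$ are defined in the same way.
Consecutive members of a chain are the two events of a cut point. Hence, for
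any row chain and column chain, the adjacent contrasts
\[
f_{ab}-f_{a+1,b}-f_{a,b+1}+f_{a+1,b+1}
\]
of the array $f_{ab}=f(A_a,B_b)$ are the interactions $\gamma_{ab}$.

\section{Uniqueness of the mapping}
Call a real table \emph{balanced} if all its row and column sums are zero.

\begin{lemma}\label{collapse}
Given a non-zero balanced table, there is a row chain such that summing the
rows over the events of the chain gives again a non-zero balanced table. The
same holds for columns.
\end{lemma}
{\sc Proof}. For type L the table is unchanged. For G and C let $i$ be the
first non-zero row, and for R let $i+1$ be the last. Since the rows add up to
zero, $1\le i<I_1$, and the sums over the two events at the cut point $i$ are
the chosen row and its negative. These form a non-zero balanced table. $\Box$

\begin{theorem}\label{main}
For any pair of logit types and any strictly increasing $F$, two tables
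$\pi,\tilde\pi$ with the same marginal logits and the same interactions
(\ref{gamma}) are equal.
\end{theorem}
{\sc Proof}. The margins agree, so $\delta=\pi-\tilde\pi$ is balanced. Suppose
that $\delta\ne0$. Applying Lemma \ref{collapse} to the rows of $\delta$, and
then to the columns of the result, we obtain chains $(A_a)$, $(B_b)$ for which
the table $d_{ab}=\delta(A_a\times B_b)$ is non-zero and balanced. Let
\[
h_{ab}=f(A_a,B_b)-\tilde f(A_a,B_b),
\]
where $\tilde f$ is computed from $\tilde\pi$. Because the margins agree and
$F$ is strictly increasing, $h_{ab}$ has the sign of $d_{ab}$. Because the
interactions agree, $h_{a+1,b}-h_{ab}$ does not depend on $b$; that is,
$h_{ab}=\alpha_a+\beta_b$ for some numbers $\alpha_a,\beta_b$. Therefore
\[
0<\sum_{a,b}d_{ab}h_{ab}
=\sum_a\alpha_a\sum_b d_{ab}+\sum_b\beta_b\sum_a d_{ab}=0,
\]
a contradiction. $\Box$

\begin{remark}
Propositions 2 and 3 of \cite{FK19} are phrased in terms of the subtables
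$\pi(A_a\times B_b)$, which are determined once $\pi$ is. To determine a single
subtable from part of the interactions, apply Theorem \ref{main} after merging
categories. For instance, if the column logits are global, the margins and the
$j$th column of $(\gamma_{ij})$ determine the $I_1\times2$ table obtained by
cutting at $j$. If they are of continuation type, the margins and the first $j$
columns of $(\gamma_{ij})$ determine the table in which the categories
$j+1,\dots,I_2$ are merged.
\end{remark}

\section{Further properties of the models}
Nothing in this section is needed for Theorem \ref{main}.

\subsection{Smoothness}
For $F=\log$ the next result is contained in \cite{BCF07}.

\begin{corollary}
If $F$ has a continuous positive derivative on $(0,\infty)$, the map from
strictly positive probability tables to their marginal logits and interactions
is a $C^1$ diffeomorphism onto an open subset of $\mathbb R^{I_1I_2-1}$.
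\end{corollary}
{\sc Proof}. Suppose that the derivative of the map at $\pi$ vanishes in the
direction $\delta$. The margins are smooth functions of the marginal logits, so
$\delta$ is balanced. The derivative of $f(A,B)$ in this direction is then
\[
h(A,B)=F'\left(\frac{\pi(A\times B)}{\pi_1(A)\pi_2(B)}\right)
\frac{\delta(A\times B)}{\pi_1(A)\pi_2(B)}.
\]
It has the sign of $\delta(A\times B)$, and its contrasts (\ref{gamma}) vanish.
The proof of Theorem \ref{main} used only these two properties of $h$, so
$\delta=0$. The map has $(I_1-1)+(I_2-1)+(I_1-1)(I_2-1)=I_1I_2-1$ components
and is one to one, and the inverse function theorem gives the claim. $\Box$

\subsection{The representation theorem}
Let $G$ be the inverse of $F$, defined on the range of $F$. Given row scores
$\mu_{k,i}$, column scores $\nu_{k,j}$ and coefficients $\psi_k$,
$k=1,\dots,K$, the extended RC($K$) model states that
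\begin{equation}\label{rc}
\gamma_{ij}=\sum_k\psi_k(\mu_{k,i+1}-\mu_{k,i})(\nu_{k,j+1}-\nu_{k,j}),
\qquad i<I_1,\ j<I_2.
\end{equation}
Let $T$ range over the pairs formed by a row chain and a column chain, and put
$x^T_{ab}=\pi(A_a\times B_b)$ and $r^T_{ab}=\pi_1(A_a)\pi_2(B_b)$.

\begin{proposition}\label{recon}
Model (\ref{rc}) holds if and only if there are numbers $\alpha^T_a,\beta^T_b$
such that, for all $T,a,b$,
\begin{equation}\label{rep}
x^T_{ab}=r^T_{ab}\,
G\Big(\alpha^T_a+\beta^T_b+\sum_k\psi_k\mu_{k,a}\nu_{k,b}\Big).
\end{equation}
\end{proposition}
{\sc Proof}. Every pair of cut points occurs in some $T$. Thus (\ref{rc}) says
that, in each $T$, the array
$F(x^T_{ab}/r^T_{ab})-\sum_k\psi_k\mu_{k,a}\nu_{k,b}$ has zero adjacent
contrasts, or equivalently that it has the form $\alpha^T_a+\beta^T_b$. $\Box$

\medskip
For completeness we add the optimality property of (\ref{rep}). Its proof is
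the multiplier argument of \cite{KP94} and \cite{FK19}, written once for all
logit types. Let $\phi$ be a real convex function on $[0,\infty)$ with
$\phi'=F$ on $(0,\infty)$. Keep the $r^T_{ab}$ and the scores fixed and, as in
the proof of \citet[Theorem 1]{FK19}, regard the $x^T_{ab}\ge0$ as separate
variables. Call $x$ feasible if each array $x^T$ has prescribed row and column
sums and each $\rho_k=\sum_{T,a,b}x^T_{ab}\mu_{k,a}\nu_{k,b}$ has a prescribed
value.

\begin{proposition}\label{opt}
A strictly positive feasible $x$ minimizes the divergence
$\sum_{T,a,b}r^T_{ab}\,\phi(x^T_{ab}/r^T_{ab})$ over the feasible set if and
only if it has the form (\ref{rep}) for some $\alpha^T_a,\beta^T_b,\psi_k$. If
$F(0+)=-\infty$ and some feasible point is strictly positive, every minimizer
is strictly positive.
\end{proposition}
{\sc Proof}. The divergence is convex and the constraints are linear. Hence a
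strictly positive feasible point is a minimizer exactly when the gradient,
whose entries are $F(x^T_{ab}/r^T_{ab})$, is a linear combination of the
coefficient vectors of the constraints. This is (\ref{rep}). If
$F(0+)=-\infty$, join a feasible point with a zero entry to a strictly positive
one. The slope of the divergence along this segment tends to $-\infty$ at the
first point, which by convexity is not a minimizer. $\Box$

\medskip
When neither logit type is local, Proposition \ref{opt} is Theorem 1 of
\cite{FK19}, with $a=i+u$ and $b=j+v$. When exactly one is local it is their
Corollary 1, and when both are local it is the result of \cite{KP94}. The
condition $F(0+)=-\infty$ follows from their assumption that $G$ is defined
everywhere.

\section*{Appendix}
It matters in Proposition \ref{opt} that the subtables vary separately. If they
are required to come from a single bivariate distribution, a minimizer need not
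have the form (\ref{rep}). Take logits of type CC, $K=1$, $\mu_{1,i}=i$,
$\nu_{1,j}=j$ and
\[
\pi=\frac1{18}\begin{pmatrix}2&2&2\\2&3&1\\2&1&3\end{pmatrix}.
\]
The row and column sums of the four $2\times2$ subtables fix the margins of
$\pi$ and those of its lower right $2\times2$ block, and hence also its first
row and column. The only freedom left is to add $t$ to the diagonal of that
block and $-t$ to its other two cells, which changes $\rho_1$ by $t$. So $\pi$
is the only distribution satisfying the constraints, and it is trivially the
minimizer among distributions. By Proposition \ref{recon}, the form (\ref{rep})
would make all $\gamma_{ij}$ equal to $\psi_1$, whereas $\gamma_{11}=0$ and
$\gamma_{22}=2F(3/2)-2F(1/2)>0$. Theorem \ref{main} involves no minimization
and is not affected by this distinction.

\begin{thebibliography}{9}
\bibitem[Bartolucci et al.(2007)]{BCF07}
Bartolucci, F., Colombi, R., Forcina, A. (2007). An extended class of marginal
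link functions for modelling contingency tables by equality and inequality
constraints. \emph{Statistica Sinica} 17, 691--711.

\bibitem[Bartolucci and Forcina(2002)]{BF02}
Bartolucci, F., Forcina, A. (2002). Extended RC association models allowing for
order restrictions and marginal modeling. \emph{Journal of the American
Statistical Association} 97, 1192--1199.

\bibitem[Douglas et al.(1990)]{Douglas90}
Douglas, R., Fienberg, S.E., Lee, M.-L.T., Sampson, A.R., Whitaker, L.R.
(1990). Positive dependence concepts for ordinal contingency tables. In
\emph{Topics in Statistical Dependence}, IMS Lecture Notes--Monograph Series
16, 189--202.

\bibitem[Espendiller(2017)]{Esp17}
Espendiller, M. (2017). Doctoral thesis, RWTH Aachen University. Cited as
reported by Forcina and Kateri (2019).

\bibitem[Forcina and Kateri(2019)]{FK19}
Forcina, A., Kateri, M. (2019). An extended class of RC association models:
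estimation and main properties. arXiv:1910.13848.

\bibitem[Goodman(1979)]{Goodman79}
Goodman, L.A. (1979). Simple models for the analysis of association in
cross-classifications having ordered categories. \emph{Journal of the American
Statistical Association} 74, 537--552.

\bibitem[Kateri and Papaioannou(1994)]{KP94}
Kateri, M., Papaioannou, T. (1994). $f$-divergence association models.
\emph{International Journal of Mathematical and Statistical Sciences} 3,
179--203.

\bibitem[Osius(2009)]{Osius09}
Osius, G. (2009). Asymptotic inference for semiparametric association models.
\emph{The Annals of Statistics} 37, 459--489.

\bibitem[Terj\'ek and Gonz\'alez-S\'anchez(2021)]{TG21}
Terj\'ek, D., Gonz\'alez-S\'anchez, D. (2021). Optimal transport with
$f$-divergence regularization and generalized Sinkhorn algorithm.
arXiv:2105.14337.
\end{thebibliography}
\end{document}
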